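\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the RIP Guarantee for Low Rank Matrix Recovery via $L_{*-F}$ Minimization}
\author{Claude}
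\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a matrix $\bX$ of nearly low rank is observed through $\bm{b}=\cA(\bX)+\bm{s}$, where $\cA$ is linear and $\bm{s}$ is noise. Li and Zhang proved that, under a restricted isometry property (RIP), minimizing the nuclear norm minus the Frobenius norm ($L_{*-F}$) recovers $\bX$ stably. In particular, rank $r$ matrices are recovered exactly from noiseless data when $\delta_{4r}<\frac{\sqrt{2r}-1}{\sqrt{2r}-1+\sqrt{2}(\sqrt{2r}+1)}$. We give a short proof of their theorem, for its whole parameter range and with its constants. The tail of the error is never decomposed into low rank pieces. It is replaced by a single test matrix, and the RIP is applied on one plane. The same argument shows that $\delta_{4r}<1/2$ suffices for every $r$, and it gives their estimate for the regularized model. The approximation error of $\bX$ is measured in the nuclear norm, as in their proof. We show that the Frobenius norm printed in their statement cannot be retained.
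\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow} rank matrix recovery asks for a matrix $\bX^o\in\mathbb{R}^{m\times n}$, of low or nearly low rank, given the data
\begin{equation}\label{model}
\bm{b}=\cA(\bX^o)+\bm{s},\qquad \norm{\bm{s}}_2\le\epsilon .
\end{equation}
Here $\cA:\mathbb{R}^{m\times n}\to\mathbb{R}^l$ is a known linear map and $\epsilon\ge0$. The usual convex method minimizes the nuclear norm \cite{RFP}. The $L_{*-F}$ method uses instead the nonnegative function
\[
f(\bX):=\norm{\bX}_*-\norm{\bX}_F ,
\]
which vanishes precisely on matrices of rank at most one. Its constrained form is
\begin{equation}\label{con}
\min_{\bX\in\mathbb{R}^{m\times n}} f(\bX)\quad\text{s.t.}\quad\norm{\cA(\bX)-\bm{b}}_2\le\epsilon ,
\end{equation}
which includes the noiseless problem as the case $\epsilon=0$. Its regularized form, with parameter $\lambda>0$, is
\begin{equation}\label{reg}
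\min_{\bX\in\mathbb{R}^{m\times n}}\mathcal{J}(\bX):=f(\bX)+\frac{1}{2\lambda}\norm{\cA(\bX)-\bm{b}}_2^2 .
\end{equation}
Guarantees for both are stated through the RIP \cite{CT,RFP,CP}.

\begin{definition}
For a positive integer $j$, let $\delta_j$ be the least $\delta\ge0$ for which
\[
(1-\delta)\norm{\bX}_F^2\le\norm{\cA(\bX)}_2^2\le(1+\delta)\norm{\bX}_F^2\qquad\text{whenever }\rank(\bX)\le j .
\]
\end{definition}

Clearly $\delta_j$ is nondecreasing in $j$. Our subject is the main recovery theorem of Li and Zhang \cite[Theorems 11 and 13]{LZ} for problem \eqref{con}, stated below as Theorem~\ref{main}.

\subsection{Relation to Existing Work}
Yin et al.\ \cite{YLHX} gave an RIP analysis of $\ell_1-\ell_2$ minimization for vectors. Matrix versions were obtained by Ma et al.\ \cite{MLH} and Cai \cite{Cai}. The proof of Li and Zhang \cite{LZ} writes the error as a $3\times3$ block matrix in the singular bases of $\bX^o$ and solves an integer minimax problem to choose the block sizes. It then cuts the last block into pieces of rank at most $k$, compares consecutive pieces through a lower bound for $f$, and sums the cross terms. Their result on \eqref{reg} has a separate proof, with four more lemmas.

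The other established route is that of Cai and Zhang \cite{CZ}. They write the tail of the error as a convex combination of sparse vectors and average a quadratic identity with tuned coefficients. Ge et al.\ \cite{GCN} adapted this representation to $\ell_1-\ell_2$. Oymak et al.\ \cite{OMFH} showed how Mirsky's singular value inequality carries vector arguments over to matrices. Wang et al.\ \cite{WZW} combined the sparse representation with this inequality for the regularized nuclear norm model, and R.~Y.~Zhang \cite{RZ} has recently found the sharp RIP thresholds for that model.

The work closest to ours is \cite{CZ,WZW}. The inequality in Lemma~\ref{reflect} is a known consequence of Mirsky's inequality \cite{OMFH,WZW}; we prove it directly using Householder reflections \cite{Hou}. The first estimate in Lemma~\ref{test} appears, with a larger noise constant, in \cite[Lemma 2]{WZW} and \cite[Lemma 17]{LZ}. The threshold in our proof comes from \cite{CZ}, and the elementary inequality \eqref{sort} is the dual counterpart of their sparse representation. Singling out the largest correlations, and using \eqref{polar} for nonorthogonal pairs, are familiar from dual certificates and thresholding algorithms \cite{CT,FR}. The form of Proposition~\ref{growth} follows the robust null space estimates in \cite[Chapter 4]{FR}.

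Our contributions are the following.
\begin{itemize}
\item We prove the theorem with one explicit test matrix. This removes the block decomposition, the minimax problem, the lower bound for $f$ and the sum over pieces. It also needs no sparse representation or averaged identity. Beyond the singular value decomposition, the only result quoted is von Neumann's trace inequality.
\item The proof uses one isometry constant, $\delta_{r+k}$, whose order is lower than both orders in \cite{LZ}. This leads to a weaker condition on $\delta_{4r}$.
\item The same inequality handles \eqref{con} and \eqref{reg}. For \eqref{reg}, it replaces the term $\norm{\bX^o}_*$ in \cite[Theorem 19]{LZ} by the error of the best rank $r$ approximation.
\end{itemize}

\subsection{Notation}
Put $t:=\min\{m,n\}$ and $\ip{\bX}{\bY}:=\Tr(\bX^\top\bY)$. Throughout, $r\le t$ and $k$ are positive integers. For each matrix we fix a singular value decomposition (SVD), with singular values $\sigma_1\ge\dots\ge\sigma_t\ge0$, and write $\bX_j$ for the sum of the first $j$ terms in the SVD of $\bX$. Thus $\norm{\bX}_*=\norm{\bX_j}_*+\norm{\bX-\bX_j}_*$. Von Neumann's trace inequality \cite{Mir} states that, for square matrices of equal size,
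\begin{equation}\label{vn}
\ip{\bX}{\bY}\le\sum_i\sigma_i(\bX)\sigma_i(\bY).
\end{equation}
When $\delta_{r+k}<1$, we abbreviate
\[
\delta:=\delta_{r+k},\qquad \gamma:=\frac{\sqrt{1+\delta}}{1-\delta},\qquad \rho:=\sqrt{k(1-\delta^2)}-\sqrt r\,\delta-1 .
\]

\section{Main Results on Constrained Minimization}
We first bound the distance between two matrices in terms of their objective values and their measurements. The recovery theorem then follows by substitution.

\subsection{A Growth Inequality for $L_{*-F}$}
The first lemma does not involve $\cA$.

\begin{lemma}\label{reflect}
For all $\bX,\bH\in\mathbb{R}^{m\times n}$,
\[
\norm{\bX+\bH}_*-\norm{\bX}_*+2\norm{\bX-\bX_r}_*\ \ge\ \norm{\bH-\bH_r}_*-\norm{\bH_r}_* .
\]
\end{lemma}

\begin{proof}
By the triangle inequality, the left side is at least $\norm{\bX_r+\bH}_*-\norm{\bX_r}_*$. So we may assume that $\bX=\bX_r=\sum_{i\le r}\sigma_i\bm{u}_i\bm{v}_i^\top$. Padding with zeros, we may also assume that $m=n$. The SVD of $\bH$ gives an orthogonal matrix $\bQ$ with $\ip{\bQ}{\bH}=\norm{\bH}_*$.

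Start from $\bP=\bQ$. For $i=1,\dots,r$ in turn, if $\bP\bm{v}_i\ne\bm{u}_i$, multiply $\bP$ on the left by the hyperplane reflection that exchanges these two unit vectors. This reflection fixes $\bm{u}_j=\bP\bm{v}_j$ for $j<i$, which is orthogonal to both. At the end $\bP$ is orthogonal and $\bP\bm{v}_i=\bm{u}_i$ for all $i\le r$, so $\ip{\bP}{\bX}=\norm{\bX}_*$. Each step is a change of rank at most one. Hence $\bQ-\bP$ has at most $r$ nonzero singular values, each at most $2$. Using \eqref{vn} twice,
\[
\norm{\bX+\bH}_*\ge\ip{\bP}{\bX+\bH}=\norm{\bX}_*+\norm{\bH}_*-\ip{\bQ-\bP}{\bH}\ge\norm{\bX}_*+\norm{\bH}_*-2\norm{\bH_r}_* .\qedhere
\]
\end{proof}

If every linear combination of $\bX$ and $\bY$ has rank at most $j$, then
\begin{equation}\label{polar}
\ip{\cA(\bX)}{\cA(\bY)}\ge\ip{\bX}{\bY}-\delta_j\norm{\bX}_F\norm{\bY}_F .
\end{equation}
Indeed, after scaling to $\norm{\bX}_F=\norm{\bY}_F=1$, polarization shows that four times the left side is at least $(1-\delta_j)\norm{\bX+\bY}_F^2-(1+\delta_j)\norm{\bX-\bY}_F^2=4\ip{\bX}{\bY}-4\delta_j$. The next lemma applies \eqref{polar} to one pair of matrices.

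\begin{lemma}\label{test}
Let $\delta=\delta_{r+k}<1$. For $\bH\in\mathbb{R}^{m\times n}$, put $z:=\norm{\bH-\bH_r}_*/\sqrt{k(1-\delta^2)}$ and $e:=\norm{\cA(\bH)}_2$. Then
\[
\norm{\bH_r}_F\le\delta z+\gamma e,\qquad \norm{\bH}_F\le z+\gamma e .
\]
\end{lemma}

\begin{proof}
Assume $\bH\neq0$ and write its SVD as $\bH=\sum_ih_i\bE_i$, where $h_i=\sigma_i(\bH)$ and the $\bE_i$ are orthonormal matrices of rank one. Let $\theta:=\frac1k\sum_{i>r}h_i$. The number $j$ of indices $i>r$ with $h_i>\theta$ is less than $k$. With $p:=r+j$ and $q:=k-j$, we have
\begin{equation}\label{flat}
0\le h_i\le\theta\quad(i>p),\qquad \sum_{i>p}h_i\le q\theta .
\end{equation}

For $i>p$, let $g_i:=\ip{\cA(\bH_p)}{\cA(\bE_i)}$. Let $T$ consist of $q$ indices with the largest $|g_i|$, or of all indices $i>p$ if there are fewer than $q$. Let $c$ be the largest remaining $|g_i|$, or $0$ if none remains. By \eqref{flat},
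\begin{equation}\label{sort}
\sum_{i>p}|g_i|h_i\le\sum_{i\in T}(|g_i|-c)h_i+c\sum_{i>p}h_i\le\theta\sum_{i\in T}|g_i| .
\end{equation}
Therefore the test matrix
\[
\bW:=\bH_p-\theta\sum_{i\in T}\sgn(g_i)\bE_i
\]
satisfies $\ip{\cA(\bH_p)}{\cA(\bW)}\le\ip{\cA(\bH_p)}{\cA(\bH)}$.

Put $x:=\norm{\bH_p}_F>0$ and $y:=\sqrt{x^2+k\theta^2}$. Then $\ip{\bH_p}{\bW}=x^2$ and $\norm{\bW}_F\le y$, while \eqref{flat} gives $\norm{\bH}_F\le y$. Every linear combination of $\bH_p$ and $\bW$ has rank at most $p+q=r+k$. So \eqref{polar} yields
\begin{equation}\label{key}
x^2-\delta xy\le\ip{\cA(\bH_p)}{\cA(\bW)}\le\ip{\cA(\bH_p)}{\cA(\bH)}\le\sqrt{1+\delta}\;xe .
\end{equation}
Finally, let $w:=\max\{x-\delta z,0\}$. Since $k\theta^2=(1-\delta^2)z^2$,
\[
y^2\le(\delta z+w)^2+(1-\delta^2)z^2\le(z+w)^2 .
\]
Dividing \eqref{key} by $x$ now gives $w\le\delta w+\sqrt{1+\delta}\,e$, that is, $w\le\gamma e$. The claims follow from $\norm{\bH_r}_F\le x\le\delta z+w$ and $\norm{\bH}_F\le y\le z+w$.
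\end{proof}

\begin{proposition}\label{growth}
Let $\delta=\delta_{r+k}<1$ and $0<\mu\le\rho$. For all $\bX,\bX^o\in\mathbb{R}^{m\times n}$,
\begin{equation}\label{grow}
\mu\norm{\bX-\bX^o}_F\le f(\bX)-f(\bX^o)+2\norm{\bX^o-\bX^o_r}_*+(\mu+\sqrt r+1)\,\gamma\,\norm{\cA(\bX-\bX^o)}_2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bH:=\bX-\bX^o$, with $z$ and $e$ as in Lemma~\ref{test}. We have $\norm{\bX}_F-\norm{\bX^o}_F\le\norm{\bH}_F$ and $\norm{\bH_r}_*\le\sqrt r\norm{\bH_r}_F$. Lemmas~\ref{reflect} and~\ref{test} therefore give
\[
f(\bX)-f(\bX^o)+2\norm{\bX^o-\bX^o_r}_*\ge\norm{\bH-\bH_r}_*-\sqrt r\norm{\bH_r}_F-\norm{\bH}_F\ge\rho z-(\sqrt r+1)\gamma e .
\]
By Lemma~\ref{test} again, $\rho z\ge\mu z\ge\mu(\norm{\bH}_F-\gamma e)$.
\end{proof}

\subsection{Exact and Stable Recovery Theory}
The following is \cite[Theorems 11 and 13]{LZ}, with the approximation error in the nuclear norm (see Remark~\ref{misprint}). The restriction $k\le t-r$ made there is not needed.

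\begin{theorem}\label{main}
Let $\bX^o$ satisfy \eqref{model}. Suppose that $k\ge2$, $\delta_{2r+k}<1$ and
\[
\beta:=\frac{\sqrt2\,\delta_{\max\{r+\lceil 3k/2\rceil,\,2k\}}\,(\sqrt{2r}+1)}{(1-\delta_{2r+k})(\sqrt k-1)}<1 .
\]
Then every feasible point $\bX$ of \eqref{con} with $f(\bX)\le f(\bX^o)$, and in particular every minimizer, satisfies
\begin{equation}\label{bound}
\norm{\bX-\bX^o}_F\le\alpha\norm{\bX^o-\bX^o_r}_*+\bar\alpha\epsilon ,
\end{equation}
where
\[
\alpha:=\frac{2(\sqrt{2r}+1)+2\beta(\sqrt k-1)}{(\sqrt k-1)(1-\beta)(\sqrt{2r}+1)},\qquad
\bar\alpha:=\frac{2(\sqrt k+\sqrt{2r})\sqrt{1+\delta_{2r+k}}}{(\sqrt k-1)(1-\beta)(1-\delta_{2r+k})} .
\]
If $\epsilon=0$ and $\rank(\bX^o)\le r$, then $\bX^o$ is the unique minimizer of \eqref{con}.
\end{theorem}

\begin{proof}
Both isometry constants in $\beta$ are at least $\delta=\delta_{r+k}$. Hence $\delta<1$ and
\begin{equation}\label{compare}
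\frac{\delta}{1-\delta}\le\frac{\beta(\sqrt k-1)}{\sqrt{2r}+1},\qquad \gamma\le\frac{\sqrt{1+\delta_{2r+k}}}{1-\delta_{2r+k}} .
\end{equation}
Take $\mu:=(1-\delta)\sqrt k-\sqrt r\,\delta-1\le\rho$. Then $\mu+\sqrt r+1=(1-\delta)(\sqrt k+\sqrt r)$ and, by \eqref{compare},
\[
\mu=(1-\delta)(\sqrt k-1)-\delta(\sqrt r+1)\ge(1-\delta)(\sqrt k-1)(1-\beta)>0 .
\]
Feasibility gives $\norm{\cA(\bX-\bX^o)}_2\le2\epsilon$, so \eqref{grow} implies
\[
\norm{\bX-\bX^o}_F\le\frac{2}{(\sqrt k-1)(1-\beta)}\left[\Big(1+\frac{\delta}{1-\delta}\Big)\norm{\bX^o-\bX^o_r}_*+(\sqrt k+\sqrt r)\gamma\epsilon\right].
\]
Inserting \eqref{compare} gives \eqref{bound}. If $\epsilon=0$ and $\rank(\bX^o)\le r$, the right side vanishes, so every feasible $\bX\ne\bX^o$ has $f(\bX)>f(\bX^o)$.
\end{proof}

For $k=2r$ both orders equal $4r$, and the hypothesis of Theorem~\ref{main} becomes
\[
\delta_{4r}<\frac{\sqrt{2r}-1}{\sqrt{2r}-1+\sqrt2(\sqrt{2r}+1)} .
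\]
This case is \cite[Corollary 12]{LZ}. Its threshold is below $\sqrt2-1$ for every $r$. Using Proposition~\ref{growth} directly gives a larger one.

\begin{corollary}\label{better}
Let $\bX^o$ satisfy \eqref{model}, and suppose that $\delta_{r+k}<1$ and $\rho>0$. Then every feasible point $\bX$ of \eqref{con} with $f(\bX)\le f(\bX^o)$ satisfies
\[
\norm{\bX-\bX^o}_F\le\frac2\rho\norm{\bX^o-\bX^o_r}_*+2\gamma\Big(1+\frac{\sqrt r+1}{\rho}\Big)\epsilon .
\]
The hypothesis holds with $k=3r$ if $\delta_{4r}<\frac{\sqrt{12r-3}-1}{4\sqrt r}$, and in particular if $\delta_{4r}<1/2$.
\end{corollary}

\begin{proof}
Take $\mu=\rho$ in \eqref{grow}. For $k=3r$, the quantity $\rho$ is strictly decreasing in $\delta\in[0,1)$ and vanishes at the stated threshold. That threshold equals $1/2$ at $r=1$ and increases to $\sqrt3/2$ as $r\to\infty$.
\end{proof}

\begin{remark}\label{misprint}
The statements in \cite{LZ} print $\norm{\bX^o-\bX^o_r}_F$ on the right of \eqref{bound}, whereas the proofs there end with $\norm{\bX^o-\bX^o_r}_*$. The printed version is false. Let $m=n$, and let $\cA$ be the orthogonal projection onto the matrices of trace zero, written in orthonormal coordinates. Then $\norm{\cA(\bX)}_2^2=\norm{\bX}_F^2-(\Tr\bX)^2/n$. Since $(\Tr\bX)^2\le\rank(\bX)\norm{\bX}_F^2$, we have $\delta_j\le j/n$. Take $\epsilon=0$ and
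\[
\bX^o=\operatorname{diag}(2,1,\dots,1),\qquad \bX=\operatorname{diag}(1,0,\dots,0).
\]
The matrix $\bX$ is feasible and $f(\bX)=0$, so it is a minimizer. Moreover
\[
\norm{\bX-\bX^o}_F=\sqrt n>\sqrt{n-r}=\norm{\bX^o-\bX^o_r}_F .
\]
But for $r=8$ and $k=16$ we have $\beta\to0$ and $\alpha\to2/3$ as $n\to\infty$.
\end{remark}

\section{Main Results on Unconstrained Minimization}
Problem \eqref{reg} needs no further use of the RIP. In this section $\bX^o$ satisfies \eqref{model}, $\bX^*$ is a minimizer of \eqref{reg}, and $\eta:=\epsilon/\lambda$.

\begin{theorem}\label{regthm}
If $\delta_{r+k}<1$ and $0<\mu\le\rho$, then
\[
\norm{\bX^*-\bX^o}_F\le\frac2\mu\norm{\bX^o-\bX^o_r}_*+\frac{\lambda}{2\mu}\big((\mu+\sqrt r+1)\gamma+\eta\big)^2 .
\]
\end{theorem}

\begin{proof}
Let $e:=\norm{\cA(\bX^*-\bX^o)}_2$. Expanding the square in $\mathcal{J}(\bX^*)\le\mathcal{J}(\bX^o)$ gives $f(\bX^*)-f(\bX^o)\le\eta e-e^2/(2\lambda)$. Insert this in \eqref{grow} and use $ae-e^2/(2\lambda)\le\lambda a^2/2$ with $a=(\mu+\sqrt r+1)\gamma+\eta$.
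\end{proof}

We check that this contains \cite[Theorem 19]{LZ}, constants included. Write $r$ and $d$ for the integers called $k$ and $t$ there, and take $k=(d-1)r$, so that $\delta=\delta_{dr}$. The constants of that theorem are $C_1=2B/D$ and $C_2=2\xi_1\hat\gamma_1/D$, where
\begin{gather*}
\beta_1=\frac{\delta}{\sqrt{(d-1)(1-\delta^2)}},\qquad \gamma_1=\frac{2}{(1-\delta)\sqrt{1+\delta}},\qquad \hat\beta_1=(\sqrt2-1)\beta_1+1,\\
\hat\gamma_1=\sqrt r\,\gamma_1+\eta,\qquad \xi_1=\sqrt{2r}\,\gamma_1+\hat\beta_1\eta,\qquad B=\hat\beta_1+\frac{\xi_1}{\hat\gamma_1},\qquad D=\sqrt r(1-\beta_1)-B .
\end{gather*}

\begin{corollary}
Let $r\ge6$ and $d\ge2$ be integers, and put $\Theta:=\frac{\sqrt r+\sqrt2-1}{\sqrt r-\sqrt2-1}$. If $\delta_{dr}<\sqrt{\frac{d-1}{d-1+\Theta^2}}$, then
\[
\norm{\bX^*-\bX^o}_F\le C_1\norm{\bX^o-\bX^o_r}_*+C_2\lambda\le C_1\norm{\bX^o}_*+C_2\lambda .
\]
\end{corollary}

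\begin{proof}
The hypothesis says that $\beta_1\Theta<1$. Thus $\beta_1<1$, both $\hat\beta_1$ and $\xi_1/\hat\gamma_1$ lie in $[1,\sqrt2]$, and $2\le B\le\hat\beta_1+\sqrt2$. It follows that $D\ge(\sqrt r-\sqrt2-1)(1-\beta_1\Theta)>0$.

Take $\mu:=D/2$ and put $K:=\sqrt{k(1-\delta^2)}$. Since $\sqrt r\,\delta=\beta_1K$ and $r\le k$, we have $r=r\delta^2+r(1-\delta^2)\le2K^2$. Therefore
\[
\mu+1\le\tfrac12\sqrt r(1-\beta_1)\le K(1-\beta_1)=\rho+1 ,
\]
and Theorem~\ref{regthm} applies. Its first coefficient is $4/D\le C_1$. For the second, $\mu+1\le\sqrt r/2$ and $\gamma\le\gamma_1$ give
\[
\big((\mu+\sqrt r+1)\gamma+\eta\big)^2\le\big(\tfrac32\sqrt r\,\gamma_1+\eta\big)^2\le2(\sqrt{2r}\,\gamma_1+\eta)(\sqrt r\,\gamma_1+\eta)\le2\xi_1\hat\gamma_1=2\mu C_2 .\qedhere
\]
\end{proof}

\section{Conclusion}
The RIP guarantees of Li and Zhang for noiseless, noisy and regularized $L_{*-F}$ minimization all follow from inequality \eqref{grow}. Its proof uses the RIP only on the plane spanned by the leading part of the error and one test matrix. As $r\to\infty$, the threshold for $\delta_{4r}$ in Corollary~\ref{better} tends to $\sqrt3/2$, the sharp value for nuclear norm minimization \cite{CZ}. We do not claim that it is optimal for $L_{*-F}$ minimization at a fixed rank.

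\end{document}
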